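\documentclass[aps,pra,twocolumn,nofootinbib,10pt]{revtex4-2}
\usepackage{amssymb,amsthm,mathtools,dsfont}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{\ket{#1}\bra{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathds{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cl}{\mathrm{Cl}}

\begin{document}
\title{Optimal Shadow Estimation from Quasipolynomially Many Clifford Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Random Clifford measurements predict any observable of an $n$-qubit state from a number of copies set by its Hilbert--Schmidt norm. With the canonical estimator, a fixed list of bases with this performance must have $\Omega(d^2)$ members, where $d=2^n$. We show that this exponential cost disappears when the estimator is tailored to the observable. At any inverse-polynomial accuracy, an explicit list of $2^{\cO(\log^3 n)}$ Clifford circuits attains the sample complexity of the full Clifford group, up to a constant factor, for every state and every observable. For fidelity estimation to arbitrary accuracy $\eps$, we determine the minimal number of bases up to the same quasipolynomial factor: it is $\min\{d,\eps^{-2}\}$. For general observables the exponent $2$ can be approached arbitrarily closely, and $d^{1+o(1)}$ Clifford bases give exactly unbiased estimators. The construction also lowers the number of stabilizer bases known to give a constant Fisher floor from $\cO(2^n)$ to quasipolynomial in $n$.
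\end{abstract}
\maketitle

\emph{Introduction}---Classical shadows allow one to measure a quantum state first and decide later what to ask about it. If each copy of an $n$-qubit state is measured in a random Clifford basis, then $\cO(\eps^{-2}\log M)$ copies predict $M$ observables of unit Hilbert--Schmidt norm to accuracy $\eps$. This rate is optimal in the worst case for nonadaptive single-copy measurements~\cite{HKP}. The Clifford group, however, has $2^{\Theta(n^2)}$ elements, and each setting used in an experiment has to be compiled and calibrated. One would like a short list of circuits, fixed once, that serves all states and all observables.

Yang, Chen, and Zhu~\cite{YCZ} asked how short such a list can be. For the canonical estimator, which inverts the measurement channel, they proved that the answer is $\Theta(d^2)$ bases in dimension $d=2^n$. They also showed that $\Theta(d)$ bases suffice for typical observables. Both numbers are exponential in $n$. Drawing a few circuits at random and reusing them~\cite{HW23,BKF} does not settle the question, because the resulting guarantee concerns a state fixed before the draw.

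The canonical estimator is not the only choice~\cite{Innocenti,CMD}, and other choices can do much better. For example, a theorem of Aubrun and Lancien~\cite{AL} implies by duality that a random measurement with $\cO(d^2)$ outcomes admits bounded unbiased estimators. For the more limited task of pure-state metrology, a constant number of Haar-random bases suffices~\cite{XYZ,LiLiu}. These measurements are not explicit and have no efficient circuits. With stabilizer bases, the best bound we know even for that limited task is $\cO(d)$, against a lower bound of $n+1$~\cite{YXZ}. This leaves a basic question: \emph{Does a fixed list of efficient measurements need exponentially many settings to be optimal in the worst case?}

Here we show that it does not. First, we construct an explicit list of quasipolynomially many Clifford circuits with the optimal sample complexity for all states and observables, at any inverse-polynomial accuracy (Theorem~\ref{thm:main}). Second, we find how the number of settings depends on the accuracy. For fidelity estimation it is $\min\{d,\eps^{-2}\}$ up to a quasipolynomial factor in $n$, and the lower bound holds for arbitrary bases and arbitrary data processing (Proposition~\ref{pro:lower} and Theorem~\ref{thm:fid}). Third, for fidelity estimation we show that the usual estimator, rescaled slightly and clipped at a fixed height, already works with a quasipolynomial list (Theorem~\ref{thm:clip}).

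\emph{Preliminaries}---Throughout, $n\geq2$, $d=2^n$, and logarithms have base two. We write $\|\cdot\|_p$ for the Schatten $p$-norm, $\|\cdot\|$ for the operator norm, $|V|=(V^\dagger V)^{1/2}$, and $\psi=\proj{\psi}$. The symbol
\begin{equation}
Q(n)=2^{\cO(\log^3 n)}=d^{o(1)}
\end{equation}
denotes a bound whose universal constant may change between occurrences.

An \emph{ensemble} $\cE$ of size $K$ is a list of unitaries $U_1,\dots,U_K$ with probabilities $p_j>0$. Each copy is rotated by a random $U_j$ and measured in the computational basis. The outcome $i=(j,x)$ has measurement operator $E_i=p_jU_j^\dagger\proj{x}U_j$. A Clifford ensemble is \emph{explicit} if $p_j$ and a circuit for $U_j$ can be computed from $j$ deterministically in time polynomial in $n$ and $\log K$.

An \emph{estimator} is a real function $f$ of the outcome. Put
\begin{equation}
\Gamma(f)=\sum_i f_iE_i,\qquad \|f\|_\cE^2=\|\Gamma(f^2)\|.
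\end{equation}
On a state $\rho$, the mean of $f$ is $\tr[\rho\,\Gamma(f)]$ and its second moment is at most $\|f\|_\cE^2$. For the canonical estimator of $O$, the quantity $\|f\|_\cE$ is the shadow norm of $O$. We call $\cE$ an \emph{$(\eps,v)$-ensemble} if every Hermitian $O$ has an estimator $f$ with
\begin{equation}\label{eq:def}
\|\Gamma(f)-O\|\leq\eps\|O\|_2,\qquad \|f\|_\cE^2\leq v\|O\|_2^2.
\end{equation}
Both bounds are in operator norm, so they hold for all input states at once. By the median-of-means argument~\cite{HKP},
\begin{equation}\label{eq:copies}
N=\cO\!\left(v\,\eps^{-2}\log(2M/\delta)\right)
\end{equation}
copies then predict any $M$ observables $O_k$ within $2\eps\|O_k\|_2$, with failure probability at most $\delta$. Each $O_k$ may be replaced by its traceless part, and none has to be known when the measurements are made. The Clifford group $\Cl(n)$ is a $(0,4)$-ensemble. Worst-case optimality means $v=\cO(1)$.

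\emph{Optimal protocols with few Clifford bases}---Our main result is the following. All proofs are given in the Supplemental Material.

\begin{theorem}\label{thm:main}
Suppose $0<\eps\leq1/2$ and $\ell$ is a positive integer. Then there is an explicit Clifford $(\eps,1024\ell)$-ensemble on $n$ qubits of size
\begin{equation}\label{eq:main}
K\leq Q(n)\min\bigl\{d,\ \eps^{-2-2/\ell}\bigr\}.
\end{equation}
\end{theorem}

Take $\ell=1$ and $\eps=1/\mathrm{poly}(n)$. The list then has $2^{\cO(\log^3n)}$ members, and Eq.~\eqref{eq:copies} is the optimal rate. Each circuit has $\cO(n^2)$ gates and uses no ancillas. Any constant $\ell$ preserves the optimal rate. Taking $\ell=\lceil\log(1/\eps)\rceil$ gives $K\leq Q(n)\eps^{-2}$ at the price of a logarithmic factor in $N$.

There is no conflict with Ref.~\cite{YCZ}, whose lower bound concerns the canonical estimator. Our estimators depend nonlinearly on $O$, and they may have a bias comparable to the statistical error. The first freedom alone saves a factor of almost $d$.

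\begin{proposition}\label{pro:unbiased}
There is an explicit Clifford $(0,128)$-ensemble on $n$ qubits of size at most $Q(n)\,d$.
\end{proposition}

This size is optimal up to $Q(n)$, since unbiased estimation of all observables requires at least $d+1$ bases.

The construction has three steps. The first spreads the observable evenly over blocks. Split the qubits into the first $n-b$ and the last $b$, with dimensions $d_A=2^{n-b}$ and $d_B=2^b$. Call an isometry $W\colon\C^r\to\C^d$ \emph{$b$-flat} if
\begin{equation}\label{eq:flat}
W=\frac{1}{\sqrt{d_A}}\sum_{a\in\F_2^{n-b}}\ket{a}\otimes W_a,
\end{equation}
where every $W_a\colon\C^r\to\C^{d_B}$ is itself an isometry.

\begin{proposition}\label{pro:flat}
Suppose $r\leq d$ is a power of two and $0<\eta\leq1/2$. There are an integer $1\leq b\leq n$ with $r\leq2^b\leq r(n/\eta)^{\cO(1)}$ and an explicit list of $2^{\cO(\log n\,\log^2(n/\eta))}$ Clifford unitaries $U_j$ with the following property. For every linear map $V\colon\C^r\to\C^d$ there are $b$-flat isometries $W_j$ such that, for uniform $j$,
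\begin{equation}\label{eq:flatten}
\E_j\bigl\|U_jV-W_j|V|\bigr\|_2^2\leq\eta^2\|V\|_2^2.
\end{equation}
\end{proposition}

The proof alternates mutually unbiased bases with randomness extractors. This method is due to Indyk~\cite{Indyk} and to Fawzi, Hayden, and Sen~\cite{FHS}, who treated $r=1$ with non-Clifford circuits. We use Trevisan's extractor~\cite{Trevisan,RRV,DPVR}. Its linearity makes the circuits Clifford, and its security against quantum side information covers $r>1$. The resulting list acts as a quantum-to-classical extractor~\cite{BFW}. That an uninformative measurement preserves the geometry of the remaining system is a standard principle of decoupling; see Ref.~\cite{HaydenWinter}.

The second step turns flatness into a measurement. Let $O$ have rank at most $r$ and eigenvalue matrix $\Lambda$. By Proposition~\ref{pro:flat}, $U_jOU_j^\dagger$ is close to an operator with blocks $W_a\Lambda W_{a'}^\dagger/d_A$. All these blocks have the same norm, so a randomly chosen one can be estimated with bounded variance on any input. A CNOT circuit gives simultaneous access to all blocks with $a+a'=s$. If $s$ ranges over a $\lambda$-biased set, the resulting error in operator norm is at most $\lambda\|O\|$, and the number of bases is $Q(n)r/\lambda^2$. Eigenvalues of size about $\tau$ in a normalized observable call for $r\approx\tau^{-2}$ and $\lambda\approx\eps/\tau$. The cost is therefore about $Q(n)\eps^{-2}$ at every scale $\tau$. Related uses of expanders appear in deterministic matrix completion~\cite{HSS}, and measurements on pairs $\{x,x+s\}$ are used for shadows in Ref.~\cite{Pairs}.

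The third step removes the error $\eta$. That error is small in Hilbert--Schmidt norm, so it can be treated as a new observable and estimated from the same data. Repeating this gives a geometric series, as in the algorithm of Lyubarskii and Vershynin for Kashin representations~\cite{LV}. As a result, $\eta$ need not shrink with $\eps$, and the quasipolynomial factor in Eq.~\eqref{eq:main} depends on $n$ alone.

\emph{Fidelity estimation}---The dependence on $\eps$ is forced already by the observables $O=\psi$. Say that a list of bases \emph{permits fidelity estimation to accuracy $\eps$} if, for every pure target $\psi$, some procedure using only these bases estimates $\tr(\rho\psi)$ within $\eps$ with probability above $1/2$, for every $\rho$. The procedure may use any number of copies and may choose among the bases adaptively.

\begin{proposition}\label{pro:lower}
Suppose $K$ orthonormal bases permit fidelity estimation to accuracy $\eps\leq1/2$. Then
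\begin{equation}\label{eq:lower}
K+1\geq\frac{(1-\eps)^2}{(\eps+d^{-1/2})^2}\geq\frac{\min\{d,\eps^{-2}\}}{16}.
\end{equation}
If they are stabilizer bases and $d^{-1/2}\leq\eps<1/4$, then
\begin{equation}\label{eq:lowerstab}
K=\Omega\!\left(\frac{n}{\eps^2\log(1/\eps)}\right).
\end{equation}
\end{proposition}

Equation~\eqref{eq:lowerstab} adds the dependence on $\eps$ to the stabilizer obstructions of Refs.~\cite{Gross,YXZ}. It shows that the factor $Q(n)$ cannot be replaced by a constant for Clifford circuits. Equation~\eqref{eq:lower} is attained up to that factor at every accuracy, with no loss in sample complexity.

\begin{theorem}\label{thm:fid}
Suppose $0<\eps\leq1/2$. There is an explicit Clifford ensemble $\cE$ of size at most $Q(n)\min\{d,\eps^{-2}\}$ such that every pure state $\psi$ has an estimator $f$ with $\|\Gamma(f)-\psi\|\leq\eps$ and $\|f\|_\cE^2\leq1024$.
\end{theorem}

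The estimators above have no closed form. At inverse-polynomial accuracy, a list of comparable size supports a very simple one.

\begin{theorem}\label{thm:clip}
Suppose $0<\eps\leq1/2$. There are an integer $b$ and an explicit uniform Clifford ensemble of size $2^{\cO(\log n\,\log^2(n/\eps))}$ with the following property. For every pure target $\psi$ and every state $\rho$, the estimator
\begin{equation}\label{eq:clip}
\hat F(U,x)=\min\Bigl\{(1+2^{-b})\,d\,|\bra{x}U\ket{\psi}|^2,\ \frac{12}{\eps}\Bigr\}-1
\end{equation}
has mean within $\eps$ of $\tr(\rho\psi)$ and variance at most $3$.
\end{theorem}

Each shot requires one amplitude of $U\ket{\psi}$, exactly as for the full Clifford group. For stabilizer targets, both the measurements and the data processing therefore take polynomial time per shot~\cite{AG}. Consequences for metrology and tomography are stated in the End Matter.

\emph{Summary and outlook}---Worst-case optimal shadow estimation does not require exponentially many measurement settings. One explicit list of $2^{\cO(\log^3n)}$ Clifford circuits serves all states and all observables at any given inverse-polynomial accuracy. Up to a factor of this size, the number of settings is governed by the accuracy, and it reaches $d$ only when $\eps$ is exponentially small.

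Two gaps remain. At constant accuracy, the minimal number of Clifford bases lies between $\Omega(n)$ and $2^{\cO(\log^3n)}$. For general observables, we do not know whether the exponent $2+2/\ell$ can be lowered to exactly $2$ with constant variance. Our bounds are also asymptotic: the constants in the extractor are large, and we claim no advantage for small registers.

\begin{thebibliography}{99}
\bibitem{HKP} H.-Y. Huang, R. Kueng, and J. Preskill, Predicting many properties of a quantum system from very few measurements, Nat. Phys. \textbf{16}, 1050 (2020).
\bibitem{YCZ} Z. Yang, D. Chen, and H. Zhu, Optimal shadow estimation with minimal measurement settings, arXiv:2606.20003.
\bibitem{HW23} J. Helsen and M. Walter, Thrifty shadow estimation: Reusing quantum circuits and bounding tails, Phys. Rev. Lett. \textbf{131}, 240602 (2023).
\bibitem{BKF} F. G. S. L. Brand\~ao, R. Kueng, and D. Stilck Fran\c{c}a, Fast and robust quantum state tomography from few basis measurements, arXiv:2009.08216.
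\bibitem{Innocenti} L. Innocenti \emph{et al.}, Shadow tomography on general measurement frames, PRX Quantum \textbf{4}, 040328 (2023).
\bibitem{CMD} A. Caprotti, J. Morris, and B. Daki\'c, Post-processing optimization and optimal bounds for non-adaptive shadow tomography, arXiv:2601.16266.
\bibitem{AL} G. Aubrun and C. Lancien, Zonoids and sparsification of quantum measurements, arXiv:1309.6003.
\bibitem{XYZ} B. Xiao, Z. Yang, and H. Zhu, Near-optimal multiparameter pure-state metrology with a constant number of bases, arXiv:2611.17281.
\bibitem{LiLiu} W. Li and J. Liu, The exact information cost of randomized measurements in quantum metrology, arXiv:2611.00599.
\bibitem{YXZ} Z. Yang, B. Xiao, and H. Zhu, Sharp uniform Fisher information bounds from projective designs, arXiv:2611.17288.
\bibitem{Indyk} P. Indyk, Uncertainty principles, extractors, and explicit embeddings of $\ell_2$ into $\ell_1$, in \emph{Proc. STOC} (2007), p.~615.
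\bibitem{FHS} O. Fawzi, P. Hayden, and P. Sen, From low-distortion norm embeddings to explicit uncertainty relations and efficient information locking, J. ACM \textbf{60}, 44 (2013).
\bibitem{Trevisan} L. Trevisan, Extractors and pseudorandom generators, J. ACM \textbf{48}, 860 (2001).
\bibitem{RRV} R. Raz, O. Reingold, and S. Vadhan, Extracting all the randomness and reducing the error in Trevisan's extractors, J. Comput. Syst. Sci. \textbf{65}, 97 (2002).
\bibitem{DPVR} A. De, C. Portmann, T. Vidick, and R. Renner, Trevisan's extractor in the presence of quantum side information, SIAM J. Comput. \textbf{41}, 915 (2012), arXiv:0912.5514.
\bibitem{BFW} M. Berta, O. Fawzi, and S. Wehner, Quantum to classical randomness extractors, arXiv:1111.2026.
\bibitem{HaydenWinter} P. Hayden and A. Winter, Weak decoupling duality and quantum identification, IEEE Trans. Inf. Theory \textbf{58}, 4914 (2012).
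\bibitem{HSS} E. Heiman, G. Schechtman, and A. Shraibman, Deterministic algorithms for matrix completion, Random Struct. Algorithms \textbf{45}, 306 (2014).
\bibitem{Pairs} Ancilla-free log-depth circuits for mutually unbiased bases and classical shadows, arXiv:2612.23172.
\bibitem{LV} Y. Lyubarskii and R. Vershynin, Uncertainty principles and vector quantization, IEEE Trans. Inf. Theory \textbf{56}, 3491 (2010).
\bibitem{Gross} D. Gross, Recovering low-rank matrices from few coefficients in any basis, IEEE Trans. Inf. Theory \textbf{57}, 1548 (2011).
\bibitem{AG} S. Aaronson and D. Gottesman, Improved simulation of stabilizer circuits, Phys. Rev. A \textbf{70}, 052328 (2004).
\bibitem{Haah} J. Haah, A. W. Harrow, Z. Ji, X. Wu, and N. Yu, Sample-optimal tomography of quantum states, IEEE Trans. Inf. Theory \textbf{63}, 5628 (2017).
\bibitem{Zhu} H. Zhu, Multiqubit Clifford groups are unitary 3-designs, Phys. Rev. A \textbf{96}, 062336 (2017).
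\bibitem{Webb} Z. Webb, The Clifford group forms a unitary 3-design, Quantum Inf. Comput. \textbf{16}, 1379 (2016).
\bibitem{KS} R. Koenig and J. A. Smolin, How to efficiently select an arbitrary Clifford group element, J. Math. Phys. \textbf{55}, 122202 (2014).
\bibitem{BBRV} S. Bandyopadhyay, P. O. Boykin, V. Roychowdhury, and F. Vatan, A new proof for the existence of mutually unbiased bases, Algorithmica \textbf{34}, 512 (2002).
\bibitem{AGHP} N. Alon, O. Goldreich, J. H{\aa}stad, and R. Peralta, Simple constructions of almost $k$-wise independent random variables, Random Struct. Algorithms \textbf{3}, 289 (1992).
\bibitem{PS} R. T. Powers and E. St{\o}rmer, Free states of the canonical anticommutation relations, Commun. Math. Phys. \textbf{16}, 1 (1970).
\bibitem{Alon} N. Alon, Perturbed identity matrices have high rank: Proof and applications, Combin. Probab. Comput. \textbf{18}, 3 (2009).
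\end{thebibliography}

\onecolumngrid
\begin{center}{\large\textbf{End Matter}}\end{center}
\twocolumngrid

\emph{Appendix A: The circuits and the estimators}---A circuit in Theorem~\ref{thm:main} is selected as follows.
\begin{enumerate}
\item Choose one of $\ell$ spectral scales. This fixes a rank $r$ and a bias $\lambda$.
\item Apply a unitary from Proposition~\ref{pro:flat} for rank $r$. It consists of $\cO(\log n)$ rounds, each a change to one of polynomially many mutually unbiased bases followed by a CNOT circuit.
\item Choose $s$ from a $\lambda$-biased set in $\F_2^{n-b}$. If $s\neq0$, apply a CNOT circuit on the first $n-b$ qubits that sends $s$ to $0\cdots01$.
\item Apply a circuit from Proposition~\ref{pro:unbiased} to the last $b+1$ qubits, or to the last $b$ qubits if $s=0$.
\end{enumerate}
All qubits are then measured. No choice depends on the state, the observable, or a measurement outcome. The product is a Clifford unitary and can be recompiled into $\cO(n^2)$ gates~\cite{AG}.

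For given $O$, the conditions in Eq.~\eqref{eq:def} form a semidefinite program of size polynomial in $d$: introduce variables $g_i\geq f_i^2$ and require $\Gamma(g)\leq v\|O\|_2^2\one$. We do not claim that it can be solved in time polynomial in $n$.

\emph{Appendix B: Fisher floor of stabilizer measurements}---Let $\ket{\psi}$ and $\ket{\nu}$ be orthonormal, and put $\Delta=\ket{\psi}\bra{\nu}+\ket{\nu}\bra{\psi}$. The quantum Fisher information at $\psi$ in direction $\Delta$ is $4$. The \emph{Fisher floor}~\cite{YXZ} of a measurement is
\begin{equation}\label{eq:floor}
\inf_{\psi,\nu}\ \frac14\sum_{i:\,\tr(E_i\psi)>0}\frac{[\tr(E_i\Delta)]^2}{\tr(E_i\psi)}.
\end{equation}
Yang, Xiao, and Zhu obtained a dimension-independent floor from $\cO(2^n)$ random stabilizer bases and left the optimal number open~\cite{YXZ}.

\begin{proposition}\label{pro:fisher}
The ensemble in Theorem~\ref{thm:clip} has Fisher floor at least $1/4-\eps$.
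\end{proposition}

Thus $2^{\cO(\log^3n)}$ explicit stabilizer bases suffice. The constant $1/4$ is the sharp large-$d$ guarantee for exact 3-designs~\cite{YXZ}.

\emph{Appendix C: Low-rank tomography}---The lists of Theorem~\ref{thm:main} also reach the rate $dr^2/\delta^2$ of single-copy tomography with Haar-random measurements (see Ref.~\cite{Haah}).

\begin{proposition}\label{pro:tomo}
Suppose $1\leq r\leq d$, $0<\delta<1$, and $\ell$ is a positive integer. There is an explicit Clifford ensemble of size at most $Q(n)r^{1+1/\ell}$, independent of $\delta$, with which every state of rank at most $r$ can be learned to trace-norm error $\delta$, with probability at least $2/3$, from $\cO(\ell dr^2/\delta^2)$ copies.
\end{proposition}

\clearpage
\onecolumngrid
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\thesection}{S\arabic{section}}

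\begin{center}
\textbf{\large Optimal Shadow Estimation from Quasipolynomially Many Clifford Circuits: Supplemental Material}
\end{center}

This supplement proves Theorems~\ref{thm:main}--\ref{thm:clip} and Propositions~\ref{pro:unbiased}--\ref{pro:tomo}. Section~\ref{sec:known} lists the published results that we use. Averages over lists and multisets are uniform unless stated otherwise.

\section{Known results}\label{sec:known}

\emph{(a) Clifford group.} Modulo phases, $\Cl(b)$ has $2^{\cO(b^2)}$ elements, which can be indexed efficiently~\cite{KS}. It is a unitary 3-design~\cite{Zhu,Webb}. Hence, for $D=2^b$, a basis state $\ket{z}$, a uniform $u\in\Cl(b)$, and $t\leq3$,
\begin{equation}\label{eq:design}
\E_u\prod_{i=1}^t\bra{z}u\ket{\phi_i}\bra{\chi_i}u^\dagger\ket{z}
=\frac{\sum_{\pi\in S_t}\prod_{i=1}^t\langle\chi_i|\phi_{\pi(i)}\rangle}{D(D+1)\cdots(D+t-1)}.
\end{equation}
The estimator $(D+1)\bra{z}uOu^\dagger\ket{z}-\tr O$ is unbiased and has variance at most $3\|O\|_2^2$~\cite{HKP}. Its squared mean is at most $\|O\|_2^2$, so $\Cl(b)$ is a $(0,4)$-ensemble.

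\emph{(b) Mutually unbiased bases.} For $k\leq2^m$ there are explicit $m$-qubit Clifford unitaries $F_1,\dots,F_k$ with $|\bra{x}F_jF_{j'}^\dagger\ket{x'}|^2=2^{-m}$ whenever $j\neq j'$~\cite{BBRV}.

\emph{(c) Small-bias sets.} A multiset $S$ in $\F_2^m$ is \emph{$\lambda$-biased} if $|\E_{s\in S}(-1)^{\xi\cdot s}|\leq\lambda$ for all $\xi\neq0$. For $m\geq1$ and $0<\lambda\leq1$ there is an explicit such multiset whose size is a power of two and is $\cO(m^2/\lambda^2)$~\cite{AGHP}. For $m=0$ we take $S=\{0\}$.

\emph{(d) Trevisan's extractor.} A \emph{source} is a family $(\omega_x)_{x\in\F_2^m}$ of positive semidefinite matrices whose sum $\omega$ has trace one. It has \emph{min-entropy at least $h$} if some $\sigma$ with $\tr\sigma\leq2^{-h}$ satisfies $\omega_x\leq\sigma$ for all $x$. The error of a map $L\colon\F_2^m\to\F_2^t$ on this source is
\begin{equation}
\mathrm{err}(L)=\sum_{a\in\F_2^t}\Bigl\|\sum_{x:\,L(x)=a}\omega_x-2^{-t}\omega\Bigr\|_1.
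\end{equation}
A list $(L_y)$ is a \emph{quantum-proof $(h,\gamma)$-extractor} if $\E_y\mathrm{err}(L_y)\leq2\gamma$ for every source of min-entropy at least $h$. It is a \emph{classical} $(h,\gamma)$-extractor if this holds when the $\omega_x$ are scalars.

Suppose the maps $C_z\colon\F_2^m\to\F_2$, $z\in\{0,1\}^w$, form a classical $(h,\gamma)$-extractor. For each $t$ one can compute, in polynomial time, $w$-element subsets $I_1,\dots,I_t$ of a set of $\cO(w^2)$ positions such that
\begin{equation}\label{eq:trevisan}
L_y(x)=\bigl(C_{y|I_1}(x),\dots,C_{y|I_t}(x)\bigr)
\end{equation}
is a quantum-proof $\bigl(h+2t+\log(1/\gamma),\,3t\sqrt{\gamma}\bigr)$-extractor. Here $y$ is a bit string on those positions and $y|I$ is its restriction to $I$. This is Theorem~4.6 of Ref.~\cite{DPVR}, applied to the weak designs of Ref.~\cite{RRV} with overlap parameter $2$.

\emph{(e) Powers--St{\o}rmer inequality.} If $X,Y\geq0$, then $\|X^{1/2}-Y^{1/2}\|_2^2\leq\|X-Y\|_1$~\cite{PS}.

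\emph{(f) Perturbed identity matrices.} Suppose a real $d\times d$ matrix has diagonal entries at least $1/2$ and off-diagonal entries of modulus at most $\eps$, where $d^{-1/2}\leq\eps<1/4$. Then its rank is $\Omega\bigl(\log d/[\eps^2\log(1/\eps)]\bigr)$~\cite{Alon}.

\section{Flat isometries from Clifford circuits}

\subsection{Auxiliary results}

\begin{lemma}\label{lem:ext}
Suppose $1\leq t\leq m\leq n$ and $0<\delta<1/2$. There is an explicit list of $2^{\cO(\log^2(n/\delta))}$ surjective linear maps $L_y\colon\F_2^m\to\F_2^t$ such that $\E_y\mathrm{err}(L_y)\leq4\delta$ for every source of min-entropy at least $2t+6\log(3n/\delta)$.
\end{lemma}

\begin{lemma}\label{lem:mub}
Suppose $r=2^q\leq D=2^m\leq2^n$, the unitaries $F_1,\dots,F_k$ are as in (b), and $V\colon\C^r\to\C^D$ satisfies $\|V\|_2=1$. There are maps $V_j\colon\C^r\to\C^D$ and a matrix $\sigma$ such that, with $\delta_j=\|F_jV-V_j\|_2$,
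\begin{equation}
\E_j\delta_j^2\leq\frac{2(n+1)}{k},\qquad
\|V_j\|_2^2=1-\delta_j^2,\qquad
V_j^\dagger\proj{x}V_j\leq\sigma\ \ \forall j,x,\qquad
\tr\sigma\leq4(n+1)k^2\sqrt{r/D}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:ext}]
Put $\gamma=(\delta/3n)^2$. Take a $\gamma^2$-biased multiset $(s_z)$ in $\F_2^m$, indexed by $w=\cO(\log(n/\delta))$ bits, and let $C_z(x)=s_z\cdot x$. If a probability distribution satisfies $p_x\leq\gamma^2$ for all $x$, then
\begin{equation}
\E_z\Bigl[\sum_xp_x(-1)^{s_z\cdot x}\Bigr]^2
=\sum_{x,x'}p_xp_{x'}\,\E_z(-1)^{s_z\cdot(x+x')}\leq\sum_xp_x^2+\gamma^2\leq2\gamma^2.
\end{equation}
The modulus of the sum in brackets is $\mathrm{err}(C_z)$. So $(C_z)$ is a classical $(2\log(1/\gamma),\gamma)$-extractor. By (d), the linear maps in Eq.~\eqref{eq:trevisan} have mean error at most $6t\sqrt\gamma\leq2\delta$ at min-entropy $2t+3\log(1/\gamma)=2t+6\log(3n/\delta)$.

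A linear map that is not surjective misses at least half of $\F_2^t$, so its error is at least $1$ on every source. Every map has error at most $2$. Replacing each nonsurjective $L_y$ by the projection onto the first $t$ bits therefore at most doubles the mean error.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mub}]
Order the eigenvalues of $V^\dagger V$ decreasingly, so that the $l$-th is at most $1/l$. For $0\leq i\leq q$, let $\Pi_i$ project onto the eigenvectors with $2^i\leq l<2^{i+1}$, and put $\rho_i=V\Pi_iV^\dagger$. Then
\begin{equation}
\sum_i\Pi_i=\one,\qquad \tr\Pi_i\leq2^i,\qquad \tr\rho_i\leq1,\qquad \|\rho_i\|_2^2\leq\|\rho_i\|\leq2^{-i}.
\end{equation}
Set $\theta_i=k^2(2^iD)^{-1/2}$. Let $P_{ij}$ be the sum of the projectors $F_j^\dagger\proj{x}F_j$ over those $x$ with $\bra{x}F_j\rho_iF_j^\dagger\ket{x}>\theta_i$. Its rank is at most $1/\theta_i$. For $j\neq j'$, unbiasedness gives
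\begin{equation}
\|P_{ij}P_{ij'}\|_2^2\leq\frac{1}{\theta_i^2D}=\frac{2^i}{k^4},\qquad
|\tr(\rho_iP_{ij}P_{ij'})|\leq\|\rho_i\|_2\|P_{ij}P_{ij'}\|_2\leq\frac1{k^2}.
\end{equation}
Let $T_i=\sum_jP_{ij}$. By the Cauchy--Schwarz inequality,
\begin{equation}
[\tr(\rho_iT_i)]^2\leq\tr(\rho_iT_i^2)\leq\tr(\rho_iT_i)+1,
\end{equation}
so $\tr(\rho_iT_i)\leq2$.

Define $V_j=F_j\sum_i(\one-P_{ij})V\Pi_i$. It is Hilbert--Schmidt orthogonal to $F_jV-V_j=F_j\sum_iP_{ij}V\Pi_i$, and $\delta_j^2=\sum_i\tr(\rho_iP_{ij})$. This proves the first two claims.

Each row of $V_j$ has the form $\bra{x}V_j=\sum_iv_i$, where the row vectors $v_i$ satisfy $v_i=v_i\Pi_i$ and $\|v_i\|^2\leq\theta_i$. Therefore
\begin{equation}
V_j^\dagger\proj{x}V_j\leq(q+1)\sum_iv_i^\dagger v_i\leq(q+1)\sum_i\theta_i\Pi_i=:\sigma.
\end{equation}
Finally, $\tr\sigma\leq(n+1)k^2D^{-1/2}\sum_{i=0}^q2^{i/2}\leq4(n+1)k^2\sqrt{r/D}$.
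\end{proof}

\subsection{Proof of Proposition~\ref{pro:flat}}

\begin{proof}
Assume $\|V\|_2=1$ and write $r=2^q$. Put
\begin{equation}
\delta=\frac{\eta^2}{10n^2},\qquad
k=\left\lceil\frac{2(n+1)}{\delta^2}\right\rceil,\qquad
g_0=4\log[5(n+1)k^2]+24\log\frac{3n}{\delta}.
\end{equation}
Then $16\leq g_0=\cO(\log(n/\eta))$.

\emph{One round.} Suppose $V$ maps into $m\leq n$ qubits, where $g=m-q\geq g_0$. Put $t=\lfloor g/8\rfloor\geq g/16$. We construct $2^{\cO(\log^2(n/\eta))}$ Clifford unitaries $U$ on these qubits, independent of $V$, and $(m-t)$-flat isometries $W$ such that
\begin{equation}\label{eq:round}
\E_U\bigl\|UV-W|V|\bigr\|_2^2\leq\eta^2/n^2.
\end{equation}

Since $k\leq2^{g_0}\leq2^m$, Lemma~\ref{lem:mub} applies and gives $\E_j\delta_j\leq\delta$. Let $\omega=V^\dagger V$. For each $j$ consider the two sources
\begin{equation}
\omega_{j,x}=V^\dagger F_j^\dagger\proj{x}F_jV,\qquad
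\omega'_{j,x}=V_j^\dagger\proj{x}V_j+\delta_j^2\,2^{-m}\omega.
\end{equation}
For row vectors, $\|v^\dagger v-v'^\dagger v'\|_1\leq\|v-v'\|(\|v\|+\|v'\|)$. Summing over rows and using the Cauchy--Schwarz inequality gives
\begin{equation}
\sum_x\|\omega_{j,x}-\omega'_{j,x}\|_1\leq2\delta_j+\delta_j^2\leq3\delta_j.
\end{equation}
So the errors of any map $L$ on the two sources differ by at most $6\delta_j$.

The second source is dominated by $\sigma+2^{-m}\omega$, whose trace is at most $5(n+1)k^22^{-g/2}$. Its min-entropy is thus at least
\begin{equation}
\frac g2-\log[5(n+1)k^2]\geq\frac g4+6\log\frac{3n}{\delta}\geq2t+6\log\frac{3n}{\delta}.
\end{equation}
Take the maps $L_y$ of Lemma~\ref{lem:ext}. On the first source their error, averaged over $j$ and $y$, is at most $4\delta+6\delta=\eta^2/n^2$.

Extend $L_y$ to an invertible linear map on $\F_2^m$ whose first $t$ output bits are $L_yx$. Let $G_y$ be the corresponding CNOT circuit, and put $U=G_yF_j$. The block $X_a=(\bra{a}\otimes\one)UV$ satisfies $X_a^\dagger X_a=\sum_{x:\,L_yx=a}\omega_{j,x}$. Since $m-t\geq q$, it has a polar decomposition $X_a=W_a|X_a|$ with $W_a$ an isometry. Set $W=2^{-t/2}\sum_a\ket{a}\otimes W_a$. By (e),
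\begin{equation}
\bigl\|UV-W|V|\bigr\|_2^2=\sum_a\bigl\||X_a|-(2^{-t}\omega)^{1/2}\bigr\|_2^2
\leq\sum_a\|X_a^\dagger X_a-2^{-t}\omega\|_1=\mathrm{err}(L_y).
\end{equation}
Averaging proves Eq.~\eqref{eq:round}.

\emph{Iteration.} Start with $m=n$, $U=\one$, and a polar decomposition $V=W|V|$, in which $W$ is $n$-flat. Suppose that at some stage we have a random $U$ and an $m$-flat $W$, with isometries $W_a$ as in Eq.~\eqref{eq:flat}, and that $m-q\geq g_0$. Each map $W_a|V|$ has modulus $|V|$. Apply Eq.~\eqref{eq:round} to all of these maps, using one unitary $U'$ that is common to all $a$ and independent of $U$. This gives $(m-t)$-flat isometries $W_a'$. Then $W'=2^{-(n-m)/2}\sum_a\ket{a}\otimes W_a'$ is $(m-t)$-flat, and
\begin{equation}
\E_{U'}\bigl\|(\one\otimes U')W|V|-W'|V|\bigr\|_2^2
=\E_a\E_{U'}\bigl\|U'W_a|V|-W_a'|V|\bigr\|_2^2\leq\eta^2/n^2.
\end{equation}
Replace $(U,W,m)$ by $((\one\otimes U')U,W',m-t)$. By Minkowski's inequality, the root-mean-square error grows by at most $\eta/n$.

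Stop when $m-q<g_0$, and let $b$ be the final value of $m$. Then $\max\{1,q\}\leq b<q+g_0$. There are at most $n$ rounds, so the total error is at most $\eta$. Each round multiplies $m-q$ by at most $15/16$, so the number of rounds is also $\cO(\log n)$. This gives the stated size of the list.
\end{proof}

\section{Proofs of results on worst-case optimal shadow estimation}

\subsection{Auxiliary results on estimators}

The quantity $\|f\|_\cE$ is the maximum over states of an $L^2$ norm, and every $E_i$ is nonzero. It is therefore a norm.

\begin{lemma}\label{lem:iterate}
Fix an ensemble $\cE$ and $p\in\{1,2\}$. Suppose that every Hermitian $O$ has an estimator $f$ and a Hermitian remainder $R$ with
\begin{equation}
\|f\|_\cE\leq\kappa\|O\|_p,\qquad \|R\|_p\leq\tfrac12\|O\|_p,\qquad \|O-R-\Gamma(f)\|\leq\beta\|O\|_p.
\end{equation}
Then every Hermitian $O$ has an estimator $f$ with $\|f\|_\cE\leq2\kappa\|O\|_p$ and $\|O-\Gamma(f)\|\leq2\beta\|O\|_p$.
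\end{lemma}

For an operator $Y=\sum_{a,a'}\ket{a}\bra{a'}\otimes Y_{a,a'}$ on $\C^{d_A}\otimes\C^{d_B}$ and $s\in\F_2^{n-b}$, write
\begin{equation}
Y^{(s)}=\sum_a\ket{a}\bra{a+s}\otimes Y_{a,a+s}.
\end{equation}

\begin{lemma}\label{lem:pairs}
Let $S$ be a multiset in $\F_2^{n-b}$. Suppose Clifford $(0,v)$-ensembles of size at most $K_0$ are given on $b$ qubits and, if $b<n$, on $b+1$ qubits. Then there is an $n$-qubit Clifford ensemble $\cE$ of size at most $|S|K_0$ in which every Hermitian $Y$ has an estimator $f$ with
\begin{equation}
\Gamma(f)=\E_{s\in S}Y^{(s)},\qquad \|f\|_\cE^2\leq2v\max_a\E_{s\in S}\|Y_{a,a+s}\|_2^2.
\end{equation}
It is explicit if $S$ and the given ensembles are.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:iterate}]
Put $R_0=O$. Applying the hypothesis to $R_k$ gives an estimator $f^{(k)}$ and a remainder $R_{k+1}$, with $\|R_k\|_p\leq2^{-k}\|O\|_p$. Let $f=\sum_{k\geq0}f^{(k)}$. Then $O-\Gamma(f)=\sum_k[R_k-R_{k+1}-\Gamma(f^{(k)})]$, and both bounds follow by summing a geometric series.
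\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pairs}]
Choose $s\in S$ uniformly. Suppose first that $s\neq0$. The operator $Y^{(s)}$ is Hermitian and block diagonal with respect to the subspaces $\mathrm{span}\{\ket{a},\ket{a+s}\}\otimes\C^{d_B}$. Its block on the pair $\{a,a+s\}$ has squared Hilbert--Schmidt norm $2\|Y_{a,a+s}\|_2^2$.

Apply an invertible linear map on $\F_2^{n-b}$ that sends $s$ to $0\cdots01$. After this CNOT circuit, the first $n-b-1$ qubits label the pair, and each block acts on the last $b+1$ qubits. Apply a random member of the given ensemble to those qubits and measure everything. Use the first $n-b-1$ outcome bits to select the block, and evaluate the unbiased estimator of that block on the remaining bits. Conditioned on $s$, the resulting estimator $f_s$ satisfies
\begin{equation}
\Gamma(f_s)=Y^{(s)},\qquad \Gamma(f_s^2)\leq2v\sum_a\|Y_{a,a+s}\|_2^2\,\proj{a}\otimes\one,
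\end{equation}
where we used $\|Y_{a,a+s}\|_2=\|Y_{a+s,a}\|_2$. For $s=0$, the same relations follow by using the $b$-qubit ensemble on the blocks $Y_{a,a}$. Averaging over $s$ completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{pro:unbiased}}

\begin{proof}
Take the list $(U_j)$ of Proposition~\ref{pro:flat} with $r=1$ and $\eta=1/8$, so that $b=\cO(\log n)$. Follow a uniformly chosen $U_j$ by the ensemble of Lemma~\ref{lem:pairs}, with $S=\F_2^{n-b}$ and the full Clifford groups on $b$ and $b+1$ qubits. The size is at most $Q(n)\,d_A\,2^{\cO(b^2)}\leq Q(n)\,d$.

Let $\|O\|_2=1$. Apply Proposition~\ref{pro:flat} to each column of $O$, and collect the approximating vectors as the columns of a matrix $Z_j$. Then
\begin{equation}
\E_j\|U_jO-Z_j\|_2^2\leq\eta^2,\qquad \|(\bra{a}\otimes\one)Z_j\|_2=d_A^{-1/2}\quad\forall a.
\end{equation}
Let $P_j$ be the sum of $\proj{a}\otimes\one$ over those $a$ with $\|(\bra{a}\otimes\one)U_jO\|_2\leq2d_A^{-1/2}$. For any other $a$, the norm of the $a$-th block row of $U_jO$ is at most twice that of $U_jO-Z_j$. With $O_j=U_jOU_j^\dagger$, it follows that
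\begin{equation}
\|O_j-P_jO_jP_j\|_2\leq2\|(\one-P_j)O_j\|_2\leq4\|U_jO-Z_j\|_2.
\end{equation}
So $R=O-\E_jU_j^\dagger P_jO_jP_jU_j$ satisfies $\|R\|_2\leq4\eta=1/2$.

Given $j$, use Lemma~\ref{lem:pairs} with $Y=d_AP_jO_jP_j$. Then $\E_sY^{(s)}=P_jO_jP_j$, and for every $a$,
\begin{equation}
\E_s\|Y_{a,a+s}\|_2^2=d_A\|(\bra{a}\otimes\one)P_jO_jP_j\|_2^2\leq4.
\end{equation}
Averaging over $j$ gives an estimator with $\Gamma(f)=O-R$ and $\|f\|_\cE^2\leq2\cdot4\cdot4=32$. Lemma~\ref{lem:iterate} with $p=2$ and $\beta=0$ now gives a $(0,128)$-ensemble.
\end{proof}

\subsection{Observables of low rank}

\begin{lemma}\label{lem:lowrank}
Suppose $r\leq d$ is a power of two and $0<\lambda\leq1$. There is an explicit Clifford ensemble $\cE$ of size at most $Q(n)r/\lambda^2$ in which every Hermitian $O$ of rank at most $r$ has an estimator $f$ and a Hermitian remainder $R$ with
\begin{equation}
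\|f\|_\cE^2\leq256\|O\|_2^2,\qquad \|R\|_2\leq\frac{\|O\|_2}{2n},\qquad \|O-R-\Gamma(f)\|\leq\lambda\|O\|.
\end{equation}
If $r=1$, the bound on $\|R\|_2$ also holds for $\|R\|_1$.
\end{lemma}

\begin{proof}
Take the list $(U_j)$ of Proposition~\ref{pro:flat} with rank $r$ and $\eta=1/(4n)$. Follow a uniformly chosen $U_j$ by the ensemble of Lemma~\ref{lem:pairs}, with a $\lambda$-biased multiset $S$ and the $(0,128)$-ensembles of Proposition~\ref{pro:unbiased} on $b$ and $b+1$ qubits. On a single qubit use $\Cl(1)$. Since $2^b\leq rn^{\cO(1)}$ and $|S|=\cO(n^2/\lambda^2)$, the size is at most $Q(n)r/\lambda^2$.

Write $O=J\Lambda J^\dagger$, where $J\colon\C^r\to\C^d$ is an isometry and $\Lambda$ is real and diagonal. Proposition~\ref{pro:flat}, applied to $V=J|\Lambda|$, gives $b$-flat isometries $W_j$ with
\begin{equation}
\E_j\|(U_jJ-W_j)\Lambda\|_2^2\leq\eta^2\|O\|_2^2.
\end{equation}
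Here $|\Lambda|$ has been replaced by $\Lambda$, which only changes the signs of columns. Put $R=O-\E_jU_j^\dagger W_j\Lambda W_j^\dagger U_j$. The identity
\begin{equation}
U_jOU_j^\dagger-W_j\Lambda W_j^\dagger=(U_jJ-W_j)\Lambda(U_jJ)^\dagger+W_j\Lambda(U_jJ-W_j)^\dagger
\end{equation}
shows that $\|R\|_2\leq2\eta\|O\|_2$. If $r=1$, both terms on the right have rank at most one, so the same bound holds in trace norm.

Now fix $j$, and let $W_a$ be the isometries that make up $W_j$. Use Lemma~\ref{lem:pairs} with $Y=d_AW_j\Lambda W_j^\dagger$. Its blocks are $Y_{a,a'}=W_a\Lambda W_{a'}^\dagger$, and each has Hilbert--Schmidt norm $\|O\|_2$. The second moment is therefore at most $256\|O\|_2^2$.

To compute the mean, introduce the isometry $G=\sum_a\proj{a}\otimes W_a$, the shift $X^s=\sum_a\ket{a}\bra{a+s}$, and the state $\ket{+}=d_A^{-1/2}\sum_a\ket{a}$. Then
\begin{equation}
\E_{s\in S}Y^{(s)}-W_j\Lambda W_j^\dagger=G\Bigl[\bigl(\E_{s\in S}X^s-\proj{+}\bigr)\otimes\Lambda\Bigr]G^\dagger.
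\end{equation}
In the Hadamard basis, $\E_sX^s$ is diagonal with entries $\E_s(-1)^{\xi\cdot s}$. Subtracting $\proj{+}$ removes the entry at $\xi=0$. The operator norm of the right-hand side is thus at most $\lambda\|\Lambda\|=\lambda\|O\|$. Conjugating by $U_j^\dagger$ and averaging over $j$ completes the proof.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and \ref{thm:fid}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\eps^{-2-2/\ell}\geq d$, use Proposition~\ref{pro:unbiased}. Otherwise $\eps>d^{-1/2}$, so $\eps^{-2/n}<2$. The result for $\ell=n$ then implies the result for all larger $\ell$, and we may assume $\ell\leq n$. Put
\begin{equation}
\eps'=\frac{\eps}{2(\ell+1)},\qquad \tau_i=(\eps')^{i/\ell}\quad(0\leq i\leq\ell).
\end{equation}
For $1\leq i\leq\ell$, let $\lambda_i=\eps'/\tau_{i-1}$, and let $r_i$ be the least power of two that is at least $\min\{d,\tau_i^{-2}\}$. Let $\cE_i$ be the ensemble of Lemma~\ref{lem:lowrank} for $(r_i,\lambda_i)$, and let $\cE$ be the uniform mixture of $\cE_1,\dots,\cE_\ell$. Since
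\begin{equation}
\frac{r_i}{\lambda_i^2}\leq2(\eps')^{-2-2/\ell}\leq2(2n+2)^4\eps^{-2-2/\ell},
\end{equation}
the size of $\cE$ obeys Eq.~\eqref{eq:main}.

Let $\|O\|_2=1$. Write $O=\sum_{i=1}^\ell O_i+O_*$, where $O_i$ is the spectral part of $O$ with eigenvalues of modulus in $(\tau_i,\tau_{i-1}]$. Then
\begin{equation}
\mathrm{rank}\,O_i\leq r_i,\qquad \|O_i\|\leq\tau_{i-1},\qquad \sum_i\|O_i\|_2^2\leq1,\qquad \|O_*\|\leq\eps'.
\end{equation}
Lemma~\ref{lem:lowrank} gives an estimator $f^{(i)}$ and a remainder $R_i$ for $O_i$ in $\cE_i$. Let $f$ equal $\ell f^{(i)}$ on the outcomes of $\cE_i$, and put $R=\sum_iR_i$. Then
\begin{align}
\|f\|_\cE^2&\leq\frac1\ell\sum_i256\,\ell^2\|O_i\|_2^2\leq256\,\ell,\\
\|R\|_2&\leq\frac1{2n}\sum_i\|O_i\|_2\leq\frac{\sqrt\ell}{2n}\leq\frac12,\\
\|O-R-\Gamma(f)\|&\leq\sum_i\lambda_i\tau_{i-1}+\eps'=(\ell+1)\eps'=\frac\eps2.
\end{align}
The ensemble does not depend on $O$, so Lemma~\ref{lem:iterate} applies with $p=2$. It shows that $\cE$ is an $(\eps,1024\ell)$-ensemble.
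\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fid}]
If $\eps^{-2}\geq d$, use Proposition~\ref{pro:unbiased}. Otherwise use Lemma~\ref{lem:lowrank} with $r=1$ and $\lambda=\eps/2$. Given any Hermitian $O$, apply that lemma to each rank-one term of its spectral decomposition and add the results. This gives
\begin{equation}
\|f\|_\cE\leq16\|O\|_1,\qquad \|R\|_1\leq\tfrac12\|O\|_1,\qquad \|O-R-\Gamma(f)\|\leq\tfrac\eps2\|O\|_1.
\end{equation}
Now apply Lemma~\ref{lem:iterate} with $p=1$ and take $O=\psi$.
\end{proof}

\section{Proof of Proposition~\ref{pro:lower}}

\begin{proof}
Let $\cV$ be the real span of the projectors in the $K$ bases. It contains $\one$ and has dimension at most $Kd$. A nonzero Hermitian $\Delta$ orthogonal to $\cV$ is traceless, so $\Delta=\frac12\|\Delta\|_1(\rho-\sigma)$ for two states $\rho$ and $\sigma$. These states have the same outcome distribution in each basis. Any procedure therefore has the same output distribution on both. Two events of probability above $1/2$ intersect, so $|\tr[\psi(\rho-\sigma)]|\leq2\eps$ for every pure $\psi$. That is, $|\tr(\psi\Delta)|\leq\eps\|\Delta\|_1$. By duality of the trace and operator norms, each $\psi$ has an approximation
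\begin{equation}\label{eq:approx}
O_\psi\in\cV,\qquad \|O_\psi-\psi\|\leq\eps.
\end{equation}

Let $\Pi$ be the orthogonal projection onto $\cV$, and let $(G_k)$ be an orthonormal basis of $\cV$. For Haar-random $\psi$,
\begin{equation}
\E_\psi\|\Pi(\psi)\|_2^2=\sum_k\frac{1+(\tr G_k)^2}{d(d+1)}=\frac{\dim\cV+d}{d(d+1)}\leq\frac{K+1}{d}.
\end{equation}
Choose $\psi$ with $\|\Pi(\psi)\|_2^2\leq(K+1)/d$. By Eq.~\eqref{eq:approx},
\begin{equation}
1-\eps\leq\tr(\psi O_\psi)\leq\|\Pi(\psi)\|_2\|O_\psi\|_2\leq\sqrt{\frac{K+1}{d}}\,\bigl(1+\eps\sqrt d\bigr).
\end{equation}
This is Eq.~\eqref{eq:lower}.

For stabilizer bases, $\cV$ is spanned by $\one$ and at most $K(d-1)$ other Pauli operators. A uniformly random stabilizer basis diagonalizes each of the latter with probability $1/(d+1)$. So some stabilizer basis $\{\ket{\psi_x}\}$ diagonalizes at most $K$ of them, and the others have zero diagonal in this basis. The real matrix with entries $\bra{\psi_y}O_{\psi_x}\ket{\psi_y}$ therefore has rank at most $K+1$. By Eq.~\eqref{eq:approx}, it differs from the $d\times d$ identity by at most $\eps$ in each entry. Equation~\eqref{eq:lowerstab} follows from (f).
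\end{proof}

\section{Proofs of Theorem~\ref{thm:clip} and Propositions~\ref{pro:fisher} and \ref{pro:tomo}}

\subsection{The ensemble and its amplitudes}

Put $T=12/\eps\geq24$ and $\eta=\eps/(56T^2)$. Take $b$ and $(U_j)$ from Proposition~\ref{pro:flat} with $r=2$. The ensemble consists of the unitaries $U=(\one\otimes u)U_j$, with $j$ and $u\in\Cl(b)$ uniform. Since $b=\cO(\log(n/\eps))$, it has the size stated in Theorem~\ref{thm:clip}.

Fix unit vectors $\ket{\psi}$ and $\ket{\phi}$, and let $F=|\langle\psi|\phi\rangle|^2$. Let $J\colon\C^2\to\C^d$ be an isometry whose range contains both. Proposition~\ref{pro:flat} gives $b$-flat isometries $W_j$ with $\E_j\|U_jJ-W_j\|_2^2\leq2\eta^2$. In this section $\E$ denotes the average over uniform $j$, $u$, and $x\in\F_2^n$. Define
\begin{equation}
\begin{aligned}
\alpha&=\sqrt d\,\bra{x}U\ket{\psi},&\qquad \alpha'&=\sqrt d\,\bra{x}(\one\otimes u)W_jJ^\dagger\ket{\psi},\\
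\beta&=\sqrt d\,\bra{x}U\ket{\phi},& \beta'&=\sqrt d\,\bra{x}(\one\otimes u)W_jJ^\dagger\ket{\phi}.
\end{aligned}
\end{equation}
All four variables have unit $L^2$ norm, and
\begin{equation}\label{eq:close}
\E|\alpha-\alpha'|^2\leq2\eta^2,\qquad \E|\beta-\beta'|^2\leq2\eta^2.
\end{equation}

Write $x=(a,z)$, and let $W_{j,a}$ be the isometries that make up $W_j$. Then $\alpha'=\sqrt{d_B}\,\bra{z}uW_{j,a}J^\dagger\ket{\psi}$, and likewise for $\beta'$. The vectors $W_{j,a}J^\dagger\ket{\psi}$ and $W_{j,a}J^\dagger\ket{\phi}$ have the same Gram matrix as $\ket{\psi}$ and $\ket{\phi}$. Equation~\eqref{eq:design} therefore gives
\begin{equation}\label{eq:moments}
\E|\beta'|^4\leq2,\qquad
\E|\alpha'\beta'|^2=\frac{d_B(1+F)}{d_B+1},\qquad
\E|\alpha'|^4|\beta'|^2=\E|\alpha'|^2|\beta'|^4=\frac{d_B^2(2+4F)}{(d_B+1)(d_B+2)}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:clip}}

\begin{proof}
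First let $\rho=\phi$ be pure. The expectation of a function $H(\alpha)$ under the Born distribution is $\E|\beta|^2H(\alpha)$. Put $c=1+1/d_B\leq2$ and $h(\alpha)=\min\{c|\alpha|^2,T\}$, so that $\hat F=h(\alpha)-1$. For $X=c|\alpha'|^2$, Eq.~\eqref{eq:moments} gives
\begin{equation}
\E|\beta'|^2X=1+F,\qquad \E|\beta'|^2X^2\leq2+4F.
\end{equation}
Since $0\leq X-\min\{X,T\}\leq X^2/(4T)$, we obtain
\begin{equation}
\bigl|\E|\beta'|^2h(\alpha')-(1+F)\bigr|\leq\frac{6}{4T}=\frac\eps8,\qquad \E|\beta'|^2h(\alpha')^2\leq2+4F.
\end{equation}

Both $H=h$ and $H=h^2$ are bounded by $T^2$. Their Lipschitz constants are at most $2\sqrt{cT}$ and $4T\sqrt{cT}$, respectively, and both are at most $2T^2$. By Eqs.~\eqref{eq:close} and \eqref{eq:moments} and the Cauchy--Schwarz inequality,
\begin{equation}
\begin{aligned}
\bigl|\E|\beta|^2H(\alpha)-\E|\beta'|^2H(\alpha')\bigr|
&\leq T^2\,\E\bigl||\beta|^2-|\beta'|^2\bigr|+2T^2\,\E|\beta'|^2|\alpha-\alpha'|\\
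&\leq(2\sqrt2+4)T^2\eta\leq\eps/8.
\end{aligned}
\end{equation}
So the Born mean of $h(\alpha)$ is within $\eps/4$ of $1+F$, and its second moment is at most $2+4F+\eps/8$.

These bounds are affine in the input, so they hold for mixed $\rho$ with $F=\tr(\rho\psi)$. The variance is at most
\begin{equation}
2+4F+\frac\eps8-\Bigl(1+F-\frac\eps4\Bigr)^2\leq2-(1-F)^2+\frac{9\eps}{8}\leq3.\qedhere
\end{equation}
\end{proof}

\subsection{Proofs of Propositions~\ref{pro:fisher} and \ref{pro:tomo}}

\begin{proof}[Proof of Proposition~\ref{pro:fisher}]
Take $\ket{\phi}=\ket{\nu}$, so that $F=0$. The quantity under the infimum in Eq.~\eqref{eq:floor} is
\begin{equation}
I=\E\,\frac{[\mathrm{Re}(\bar\alpha\beta)]^2}{|\alpha|^2},
\end{equation}
where the ratio is read as zero at $\alpha=0$. For every real random variable $g$, completing the square gives
\begin{equation}\label{eq:variational}
I\geq\E\bigl[2g\,\mathrm{Re}(\bar\alpha\beta)-g^2|\alpha|^2\bigr].
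\end{equation}
Let $w=\mathrm{Re}(\bar\alpha'\beta')$. Take $g=w/2$ when $|w|\leq T$, and $g=0$ otherwise. By Eq.~\eqref{eq:close}, replacing $(\alpha,\beta)$ by $(\alpha',\beta')$ on the right of Eq.~\eqref{eq:variational} changes it by at most $(T+T^2/4)\,2\sqrt2\,\eta\leq\eps/8$. Hence
\begin{equation}
I\geq\E w^2-\frac{\E|w|^3}{T}-\frac14\E w^2|\alpha'|^2-\frac\eps8.
\end{equation}

Orthogonality and Eq.~\eqref{eq:design} imply $\E(\bar\alpha'\beta')^2=\E|\alpha'|^2(\bar\alpha'\beta')^2=0$. Together with Eq.~\eqref{eq:moments}, this gives
\begin{equation}
\E w^2-\frac14\E w^2|\alpha'|^2
=\frac{d_B}{2(d_B+1)}-\frac{d_B^2}{4(d_B+1)(d_B+2)}
=\frac{d_B(d_B+4)}{4(d_B+1)(d_B+2)}\geq\frac14,
\end{equation}
because $d_B\geq2$. Also $\E|w|^3\leq\frac12\E\bigl(|\alpha'|^4|\beta'|^2+|\alpha'|^2|\beta'|^4\bigr)\leq2$. Therefore $I\geq1/4-\eps/6-\eps/8\geq1/4-\eps$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:tomo}]
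Use Theorem~\ref{thm:main} with $\eps=1/(4\sqrt{2r})$. The Hermitian matrices of rank at most $2r$ and unit Hilbert--Schmidt norm have a $1/4$-net of size $2^{\cO(dr)}$ in that norm. This follows from the volume bound, applied to the eigenvalues in Euclidean norm and to the matrix of eigenvectors in operator norm.

For each $O$ in the net, take an estimator $f_O$ as in Eq.~\eqref{eq:def}. With $\cO(\ell dr/\zeta^2)$ copies, the median of means estimates all the numbers $\tr[\rho\,\Gamma(f_O)]$ within $\zeta$, with probability at least $2/3$. Output any state $\sigma$ of rank at most $r$ that matches all estimates within $\zeta$. On the success event, $\rho$ is one such state.

Let $\Delta=\rho-\sigma$, so that $\|\Delta\|_1\leq\sqrt{2r}\,\|\Delta\|_2$. Choose $O$ in the net with $\tr(O\Delta)\geq\frac34\|\Delta\|_2$. Then
\begin{equation}
2\zeta\geq\tr[\Delta\,\Gamma(f_O)]\geq\tfrac34\|\Delta\|_2-\eps\|\Delta\|_1\geq\tfrac12\|\Delta\|_2.
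\end{equation}
Thus $\|\Delta\|_1\leq4\sqrt{2r}\,\zeta$. Taking $\zeta=\delta/(4\sqrt{2r})$ proves the claim.
\end{proof}

\end{document}
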